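\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newtcolorbox{algorithmbox}[1]{colback=blue!3,colframe=blue!45!black,
  title={#1},fonttitle=\bfseries}

\title{An Optimal Projection-Free Algorithm\\for Smooth Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

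\begin{document}
\maketitle

\begin{abstract}
We study smooth, strongly convex minimization over a smooth convex body that
is accessed through supporting tangents. Hazan recently proved linear
convergence in this model, with $O((\kappa+\Gamma)\log(1/\eps))$ gradients
and tangents. Here $\kappa$ is the condition number of the objective, and
$\Gamma$ measures the curvature of the set relative to the objective.

We give a deterministic, feasible algorithm that uses
$O(\sqrt\kappa\log(1/\eps))$ gradients and
$O(\Gamma^{2/3}+\sqrt\Gamma\log(1/\eps))$ tangents. In high dimension both
counts are optimal up to absolute constants, even among randomized
algorithms. In particular, the accelerated rate
$O(\sqrt{\kappa+\Gamma}\log(1/\eps))$ cannot be attained. In dimension $d$,
each tangent can be replaced by $\widetilde O(d)$ membership queries.
\end{abstract}

\section{Introduction}

Let $f$ be $\beta$-smooth and $\alpha$-strongly convex on a convex body
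$\K\subset\R^d$, with gradient norm at most $G$ there. If projections onto
$\K$ are available, accelerated gradient descent reduces an initial gap $H_0$
to $\eps$ in $O(\sqrt{\beta/\alpha}\log(H_0/\eps))$ steps. For many sets it
is much cheaper to find the point where a ray leaves $\K$, together with the
supporting hyperplane at that point.

Hazan~\cite{hazan} showed that such \emph{tangent queries} give linear
convergence whenever a ball of radius $\rho$ rolls freely inside $\K$. With
\[
  \kappa:=\frac\beta\alpha,\qquad \Gamma:=\frac{G}{\alpha\rho},
\]
his method uses $O((\kappa+\Gamma)\log(H_0/\eps))$ gradients and as many
tangent queries.

We determine the complexity of this problem in each of the two oracles. Under
the same assumptions, a single algorithm uses
\[
  O\!\left(\sqrt\kappa\,\log\frac{H_0}\eps\right)\text{ gradients}
  \qquad\text{and}\qquad
  O\!\left(\Gamma^{2/3}+\sqrt\Gamma\,\log\frac{H_0}\eps\right)
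  \text{ tangent queries},
\]
and we prove matching lower bounds. The first count does not depend on the
set, and the second does not depend on $\beta$. The term $\Gamma^{2/3}$ is
paid only once. It is necessary even for reducing the gap by a constant
factor when $\kappa=1$.

The difficulty is that momentum carries the iterates out of $\K$, where $f$
need not be defined and tangents say little. Two geometric facts resolve
this. First, near any point close to a known interior ball, one query
encloses $\K$ between a capsule and a halfspace that agree to second order.
The point need not be on the boundary, and many gradient steps can be taken
inside the capsule with no further query. Second, a momentum step can be
carried out as a walk that stays close to $\K$. A walk that takes $k$ queries
decreases the squared distance to the comparison point by order $k^3$, so
long walks are rare. This cubic gain produces the exponent $2/3$.

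\subsection{Related work}

The closest work is~\cite{hazan}, whose model we adopt and whose
membership-to-tangent lemma we use in Section~\ref{sec:membership}. It
combines the local linear oracles of Garber and Hazan~\cite{garberhazan} with
the observation of Levy and Krause~\cite{levykrause} that a move along a
tangent plane of a smooth set can be repaired at quadratic cost.
Lemma~\ref{lem:capsule} extends that observation away from the boundary.
Interior balls also underlie the moving-balls method~\cite{movingballs}.

Liu and Grimmer~\cite{liugrimmer} obtain accelerated rates from gauges and
normals. Their linear rate needs a set that is also strongly convex. Zhang
and Lan~\cite{zhanglan} accelerate problems with smooth functional
constraints, at a rate governed by the smoothness of the Lagrangian. Their
method evaluates $f$ at infeasible points. If
$\B(0,r)\subseteq\K\subseteq\B(0,R)$, it can be applied to the squared gauge,
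and the estimate of~\cite{liugrimmer} then bounds its condition number by
$O(\kappa+\Gamma(R/r)^3)$. The ratio $R/r$ can be of order $\Gamma$, and it
does not enter our gradient or tangent counts. For general sets, see the
gauge method of Mhammedi~\cite{mhammedi} and the dimension-dependent
reductions of~\cite{lsv}. With a linear-minimization oracle, smoothness of
the set does not improve the worst-case $1/T$ rate~\cite{pokutta}.

Our outer recursion is Nesterov's~\cite{nesterov04}, applied to inexact
proximal steps as in~\cite{guler,monteirosvaiter}. Nesting two loops to
separate two oracle counts is the idea of gradient
sliding~\cite{lanouyang,kovalev}. Paying for cuts by the decrease of a
distance is the perceptron argument, used for infeasible projections
in~\cite{garberkretzu}. The exponent $2/3$ also occurs for the
ball-optimization oracle of Carmon et al.~\cite{carmon}. Our $\Gamma^{2/3}$
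lower bound, like theirs, adapts a construction of
Nemirovski~\cite{nemirovski}. The logarithmic lower bounds use Nesterov's
chain~\cite{nesterov04}, flattened against randomized algorithms as
in~\cite{woodworthsrebro}.

\section{Idealized Algorithm and Main Result}\label{sec:ideal}

A compact convex body $\K$ is \emph{$\rho$-smooth} if
$\B(q-\rho n,\rho)\subseteq\K$ for each boundary point $q$ and outward unit
normal $n$ at $q$. A \emph{tangent query} takes $x\in\K$ and $y\in\R^d$. It
either reports that $y\in\K$, or returns the last point $q$ of $[x,y]\cap\K$
and the outward unit normal at $q$. The objective is differentiable on a
neighborhood of $\K$. We write $x^\star$ for its minimizer on $\K$ and
$f^\star=f(x^\star)$.

\begin{theorem}[Optimal convergence from tangents]\label{thm:main}
Let $\K\subset\R^d$ be a $\rho$-smooth convex body. Let $f$ be
$\beta$-smooth and $\alpha$-strongly convex on $\K$, with
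$\norm{\nabla f}\le G$ on $\K$. Let $x_0\in\K$ satisfy
$f(x_0)-f^\star\le H_0$, and let $0<\eps\le H_0/2$. Given these parameters,
the deterministic algorithm below returns $x\in\K$ with
$f(x)-f^\star\le\eps$. It uses
\[
  O\!\left(\sqrt\kappa\,\log\frac{H_0}\eps\right)
\]
gradients, all at points of $\K$, and
\[
  O\!\left(\Gamma^{2/3}+\sqrt\Gamma\,\log\frac{H_0}\eps\right)
\]
tangent queries. It needs no objective values, stores $O(1)$ vectors, and
performs $O(d)$ arithmetic operations per oracle call.
\end{theorem}

All implied constants are absolute. Rescaling space preserves $\kappa$ and
$\Gamma$, so in this section we take
\[
  \rho=1,\qquad \Gamma=G/\alpha .
\]
Strong convexity gives $\diam\K\le2G/\alpha$ and
$f-f^\star\le G^2/(2\alpha)$ on $\K$. Since $\K$ contains a unit ball,
$\Gamma\ge1$.

\paragraph{Rays and anchors.}
To \emph{shoot} from $c\in\K$ in a unit direction $e$ is to query the pair
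$(c,c+3(G/\alpha)e)$. This returns a boundary point $q=c+\ell e$ and its
normal $n$. Shooting \emph{through} $y$ means that $e$ points from $c$ to
$y$, with $e$ arbitrary if $y=c$.

Call $c$ a \emph{center} if $\B(c,1)\subseteq\K$. A shot from a center gives
a capsule and a halfspace,
\begin{equation}\label{eq:sandwich}
  S:=[c,q-n]+\B(0,1)\ \subseteq\ \K\ \subseteq\
  \Hs:=\{v:\ip n{v-q}\le0\}.
\end{equation}
Projections onto $S$ and $\Hs$ have closed forms. Every point of the axis
$[c,q-n]$ is a center, and $[c,q]\subseteq S\cap\Hs$. Since $c+n\in\Hs$,
\begin{equation}\label{eq:angle}
  \ell\,\ip ne\ge1,\qquad\text{and hence}\qquad \ell\ge1 .
\end{equation}
A point $y\in\R^d$ is \emph{anchored} if it is stored together with a center
$c$, its anchor, such that $\norm{y-c}\le2$. An anchored point may be
infeasible. A point of a known capsule is anchored at the nearest point of
the axis.

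\paragraph{Initialization.}
One shot from $x_0$ in any direction yields a center $q-n$. A second shot,
from this center through $x_0$, yields a capsule containing $x_0$. We may
therefore assume that $x_0$ is anchored.

\subsection{The outer reduction}

The reduction is applied both to $f$ and to quadratic models of $f$. We state
it for a function $F$ that is $\mu$-strongly convex on $\K$, where $\mu\ge0$.
It calls two routines.

\begin{algorithmbox}{Steps and walks}
An \emph{$(L,\mu)$-step} from an anchored point $y$ returns an anchored
$x\in\K$ and a point $p\in\R^d$ such that
\begin{equation}\label{eq:step}
  F(x)-F(u)+\frac{L+\mu}2\norm{p-u}^2\le\frac L2\norm{y-u}^2
  \qquad\text{for all }u\in\K .
\end{equation}
A \emph{walk} takes an anchored $x\in\K$, a point $w\in\R^d$ and
$\theta\in(0,3/4]$. For some $k\ge0$, it uses at most $9+36k$ tangent
queries and returns an anchored $y$ such that
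\begin{equation}\label{eq:walk}
  \norm{y-(1-\theta)x-\theta u}^2\le\theta^2\norm{w-u}^2-k^3
  \qquad\text{for all }u\in\K .
\end{equation}
\end{algorithmbox}

An exact proximal step satisfies \eqref{eq:step} with $p=x$. The usual
momentum point $(1-\theta)x+\theta w$ satisfies \eqref{eq:walk} with $k=0$,
but it may be far from $\K$.

\begin{proposition}[Acceleration with walks]\label{prop:outer}
Let $0<M\le L/2$ and $0\le\mu\le M$. Let $y_0\in\K$ be anchored, with
$F(y_0)-\min_\K F\le\Delta$. There is a scheme that alternates
$N\le2\sqrt{L/M}$ steps, taken from points $y_0,\dots,y_{N-1}$, with $N-1$
walks. It produces anchored points $x_t\in\K$, points $z_t\in\R^d$, and
numbers
\[
  L=M_1>\dots>M_{N-1}>M\ge M_N>0 .
\]
If its first $t\ge1$ steps satisfy \eqref{eq:step}, then for all $u\in\K$,
\begin{align}
  F(x_t)-F(u)+\frac{M_t+\mu}2\norm{z_t-u}^2
    &\le\frac{M_t}2\norm{y_0-u}^2,\label{eq:potential}\\
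  \norm{y_t-u}&\le\max\{\norm{x_t-u},\norm{z_t-u}\}
    \qquad(t<N).\label{eq:local}
\end{align}
If all $N$ steps do, the walks use $O(N+(\Delta/M)^{1/3})$ tangent queries in
total.
\end{proposition}

Appendix~\ref{app:outer} contains the scheme and its analysis. Inequality
\eqref{eq:potential} says that $(x_N,z_N)$ is itself an $(M_N,\mu)$-step from
$y_0$. This lets us nest the scheme without losing a logarithmic factor. We
next construct the two routines.

\subsection{The idealized walk}

\begin{lemma}[Re-anchoring]\label{lem:anchor}
Given a center $c$ and a point $y$ with $\norm{y-c}\le3$, one tangent query
yields an anchored $y^+$ such that $\norm{y^+-u}\le\norm{y-u}$ for all
$u\in\K$.
\end{lemma}

\begin{proof}
Shoot from $c$ through $y$ and let $y^+=\proj_{\Hs}y$. The inequality holds
because $\K\subseteq\Hs$. If $y\in[c,q]$, then $y^+=y\in S$ is anchored.
Otherwise $y=q+se$ with $0<s\le3-\ell$, and $y^+-q=s(e-\ip nen)$. By
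\eqref{eq:angle} and the arithmetic--geometric mean inequality,
\[
  \norm{y^+-q}^2\le(3-\ell)^2(1-\ell^{-2})
  \le(3-\ell)^2(2\ell-2)\le(4/3)^3<3 .
\]
As $y^+-q$ is orthogonal to $n$, the center $q-n$ is within distance $2$ of
$y^+$.
\end{proof}

\begin{algorithmbox}{Walk from $x$ toward $w$}
Run rounds with $m=1,2,4,\dots$. Begin each round by resetting $y$ to $x$,
with its anchor, and setting $\tau=1-(1-\theta)^{1/(4m)}$. Then repeat:
\begin{enumerate}
  \item Shoot from the anchor $c$ of $y$ through $w$.
  \item If $\ip n{w-q}\ge m/\theta$, \emph{cut}: replace $w$ by
  $\proj_{\Hs}w$.
  \item Otherwise \emph{advance}: replace $y$ by $(1-\tau)y+\tau w$, and then
  by the point $y^+$ of Lemma~\ref{lem:anchor}.
\end{enumerate}
After $4m$ advances in the round, return $y$. After $m$ cuts in the round,
abandon it and start the next one with the current $w$.
\end{algorithmbox}

\begin{lemma}[Cubic gain]\label{lem:walk}
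This procedure is a walk. The number $k$ is the value of $m$ in the last
abandoned round, or $0$ if no round is abandoned.
\end{lemma}

\begin{proof}
We check the three requirements in turn.

\paragraph{Every advance can be re-anchored.}
Since $\theta\le3/4$, we have $\tau\le-\ln(1-\theta)/(4m)\le\theta/(2m)$. If
$\tau\norm{w-c}>\ell$, then \eqref{eq:angle} gives
\[
  \ip n{w-q}=(\norm{w-c}-\ell)\ip ne>\frac1\tau-1\ge\frac m\theta,
\]
and the procedure cuts. At an advance, therefore, $(1-\tau)c+\tau w$ lies in
$[c,q]$, within distance $1$ of a known center on the axis of $S$. The point
$(1-\tau)y+\tau w$ is within distance $3$ of that center, so
Lemma~\ref{lem:anchor} applies.

\paragraph{Abandoned rounds pay for the queries.}
Fix $u\in\K$. Each cut decreases $\theta^2\norm{w-u}^2$ by at least $m^2$, so
an abandoned round decreases it by at least $m^3$. Hence the procedure
terminates. Let $w^{\rm in}$ be the input, and let $w^\circ$ be the value of
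$w$ at the start of the final round. Then
\begin{equation}\label{eq:gain}
  \theta^2\norm{w^\circ-u}^2\le\theta^2\norm{w^{\rm in}-u}^2-k^3 .
\end{equation}
A cut costs one query and an advance costs two, so a round costs at most
$9m$. The total is at most $9+36k$.

\paragraph{The final round follows a feasible segment.}
Let $y^{(i)}$ be the value of $y$ after $i$ advances of the final round, and
let $u^{(i)}=u+(1-\tau)^i(x-u)\in\K$. Then $y^{(0)}=u^{(0)}=x$ and
$u^{(i+1)}=(1-\tau)u^{(i)}+\tau u$. Cuts do not increase $\norm{w-u}$, and
re-anchoring does not increase the distance to $u^{(i+1)}$. Thus
\[
  \norm{y^{(i+1)}-u^{(i+1)}}
  \le(1-\tau)\norm{y^{(i)}-u^{(i)}}+\tau\norm{w^\circ-u}.
\]
Since $(1-\tau)^{4m}=1-\theta$, we get
$\norm{y^{(4m)}-u^{(4m)}}\le\theta\norm{w^\circ-u}$ and
$u^{(4m)}=(1-\theta)x+\theta u$. Now \eqref{eq:gain} gives \eqref{eq:walk}.
\end{proof}

\subsection{The idealized step}

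Every step starts with one shot from the anchor. The resulting capsule and
halfspace are close to each other near the starting point, even if the ray
leaves $\K$ far away; see Figure~\ref{fig:capsule}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15,font=\small]
  \draw[thick,blue!60!black,fill=blue!7]
    (0,-1)--(3,-1) arc(-90:90:1) --(0,1) arc(90:270:1);
  \draw[dotted,thick] (0,0)--(3,0);
  \draw[dashed] (2.2,1.616)--(4.8,0.116) node[right]{$\partial\Hs$};
  \draw[thick] (0,0)--(3.5,0.866);
  \draw[thick,->] (3.5,0.866)--(3.85,1.472) node[right]{$n$};
  \fill (0,0) circle(1.4pt) node[below]{$c$};
  \fill (3,0) circle(1.4pt) node[below]{$q-n$};
  \fill (3.5,0.866) circle(1.4pt) node[below]{$q$};
  \fill (1.456,0.360) circle(1.4pt) node[above]{$\bar y$};
  \node at (1.5,-0.6) {$S$};
\end{tikzpicture}
\caption{One shot from a center certifies $S\subseteq\K\subseteq\Hs$. Feasible
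points are taken from $S$, and lower bounds are computed on $\Hs$.}
\label{fig:capsule}
\end{figure}

\begin{lemma}[Capsule accuracy]\label{lem:capsule}
Let $y$ be anchored at $c$, and shoot from $c$ through $y$. Put $\bar y=y$ if
$y\in[c,q]$, and $\bar y=q$ otherwise. Then $\norm{y-\bar y}\le1$, and every
$v\in\Hs$ satisfies
\[
  \norm{v-\bar y}\le3\norm{v-y},
  \qquad
  \dist(v,S)\le8\norm{v-\bar y}^2 .
\]
\end{lemma}

\begin{proof}
If $\bar y\ne y$, then $1\le\ell<\norm{y-c}\le2$. So $\norm{y-q}\le1$, and
$\ip ne\ge1/2$ by \eqref{eq:angle}. Hence
$\norm{y-v}\ge\ip n{y-q}\ge\norm{y-q}/2$, which gives the first inequality.

For the second, let $\delta=\norm{v-\bar y}$. Since $\bar y\in S$, we may
assume $\delta\le1/3$. Let $s=\norm{\bar y-c}+3\delta\le3$. If $s\le1$, then
$v\in\B(c,1)\subseteq S$. Otherwise we find a point $w$ and a vector $b$ with
\begin{equation}\label{eq:offset}
  \norm b\le1,\qquad w-b\in[c,q-n],\qquad
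  \norm{v-w}\le4\delta,\qquad \ip b{v-w}\le0 .
\end{equation}
If $s\ge\ell$, take $w=q$ and $b=n$. If $1<s<\ell$, write
$s=1-\omega+\omega\ell$ with $0<\omega<1$, and take
\[
  w=c+se=\bar y+3\delta e,\qquad b=(1-\omega)e+\omega n .
\]
Then $w-b=(1-\omega)c+\omega(q-n)$. By \eqref{eq:angle} and convexity of the
reciprocal, $\ip be\ge1-\omega+\omega/\ell\ge1/s\ge1/3$. Therefore
$\ip b{v-w}\le\delta-3\delta\ip be\le0$, and \eqref{eq:offset} holds.

By \eqref{eq:offset}, the distance from $v$ to the axis point $w-b$ is at
most $\sqrt{1+16\delta^2}\le1+8\delta^2$.
\end{proof}

We verify \eqref{eq:step} through the following criterion. Let $Q$ be a
quadratic with Hessian $\mu I$, affine if $\mu=0$, such that $Q\le F$ on
$\K$. Suppose that
\begin{equation}\label{eq:criterion}
  p=\arg\min_{v\in\Hs}\Big\{Q(v)+\frac L2\norm{v-y}^2\Big\}
  \qquad\text{and}\qquad
  F(x)\le Q(p)+\frac L2\norm{p-y}^2 .
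\end{equation}
Then \eqref{eq:step} holds, because the minimized function is
$(L+\mu)$-strongly convex and $\K\subseteq\Hs$. Computing $p$ takes one
projection onto $\Hs$ and does not require the constant term of $Q$.

When $\kappa\ge\Gamma$, a step uses one tangent and many gradients.

\begin{lemma}[One-tangent step]\label{lem:onetangent}
If $\beta\ge G$, a $(180G,0)$-step for $f$ from any anchored $y$ can be
computed with one tangent query and $\lceil\sqrt{\beta/G}\rceil$ gradients at
feasible points.
\end{lemma}

\begin{proof}
Obtain $S,\Hs,\bar y$ from Lemma~\ref{lem:capsule}. Run
$j=\lceil\sqrt{\beta/G}\rceil$ iterations of Nesterov's method on $S$, with
prox-function $\frac12\norm{\cdot-\bar y}^2$. Each iteration uses one
gradient at a point of $S$ and two projections onto $S$.
By~\cite[Theorem~2]{nesterov05}, the method yields $x\in S$ and an explicit
convex combination $Q$ of the $j$ linearizations of $f$, such that
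\[
  f(x)\le Q(v)+\frac{2\beta}{j(j+1)}\norm{v-\bar y}^2
  \qquad\text{for all }v\in S .
\]
The affine function $Q$ is $G$-Lipschitz, and $Q\le f$ on all of $\K$. For
$v\in\Hs$, let $\hat v=\proj_Sv$. Then
$\norm{\hat v-\bar y}\le\norm{v-\bar y}$, and Lemma~\ref{lem:capsule} gives
\[
  f(x)\le Q(\hat v)+2G\norm{\hat v-\bar y}^2
  \le Q(v)+10G\norm{v-\bar y}^2\le Q(v)+90G\norm{v-y}^2 .
\]
So \eqref{eq:criterion} holds with $L=180G$.
\end{proof}

When $\kappa<\Gamma$, a step uses one gradient and many tangents.

\begin{lemma}[One-gradient step]\label{lem:onegradient}
If $\beta<G$, an $(18\beta,0)$-step for $f$ from any anchored $y$ can be
computed with one gradient, at the point $\bar y$ of Lemma~\ref{lem:capsule},
and
\[
  O\!\left(\sqrt{G/\beta}+(\Delta_y/\beta)^{1/3}\right)
\]
tangent queries, where $\Delta_y:=\min\{G^2/(2\beta),\,f(\bar y)-f^\star\}$.
\end{lemma}

\begin{proof}
Obtain $\Hs$ and $\bar y$ from Lemma~\ref{lem:capsule}, and set
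\[
  F(v)=f(\bar y)+\ip{\nabla f(\bar y)}{v-\bar y}+\frac\beta2\norm{v-\bar y}^2 .
\]
On $\K$ we have $f\le F\le f+\frac\beta2\norm{\cdot-\bar y}^2$, and
$F(\bar y)-\min_\K F\le\Delta_y$. We run Proposition~\ref{prop:outer} on $F$
with $y_0=\bar y$, $\mu=M=\beta$ and $L=864G$.

\paragraph{The inner steps.}
Let $y'$ be anchored, with $\norm{y'-\bar y}\le2G/\beta$. One query gives
$S',\Hs',\bar y'$ as in Lemma~\ref{lem:capsule}. Let $p$ minimize
$\phi=F+\frac L2\norm{\cdot-y'}^2$ over $\Hs'$, and let $x=\proj_{S'}p$.
Since $\norm{\bar y'-y'}\le1$ and $\beta<G$, we have
$\norm{\nabla F(\bar y')}\le4G$. Since $\bar y'\in S'\cap\Hs'$, optimality of
$p$ gives
\[
  \norm{x-\bar y'}\le\norm{p-\bar y'}
  \le\frac{\norm{\nabla\phi(\bar y')}}{L+\beta}\le\frac{4G+L}{L+\beta}\le2 .
\]
Hence $\norm{\nabla F(x)}\le6G$. By convexity and Lemma~\ref{lem:capsule},
\[
  F(x)\le F(p)+6G\dist(p,S')\le F(p)+432G\norm{p-y'}^2 .
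\]
This is \eqref{eq:criterion} with $Q=F$, so $(x,p)$ is an $(L,\beta)$-step
for $F$ from $y'$.

\paragraph{The inner iterates stay in range.}
The first step starts at $\bar y$, so it is valid. If the first $t<N$ steps
are valid, then \eqref{eq:potential} with $u=\bar y$ gives
\[
  F(x_t)-F(\bar y)+\frac\beta2\norm{z_t-\bar y}^2\le0 .
\]
Thus $\norm{x_t-\bar y}\le2G/\beta$ and $\norm{z_t-\bar y}\le G/\beta$. By
\eqref{eq:local}, $\norm{y_t-\bar y}\le2G/\beta$, so the next step is valid
too. Proposition~\ref{prop:outer} now gives the stated query count.

\paragraph{A step for $f$.}
Define the affine function
\[
  Q(v)=f(x_N)+\frac{M_N+\beta}2\left(\norm{v-z_N}^2-\norm{v-\bar y}^2\right).
\]
By \eqref{eq:potential} and the two bounds on $F$, we have $Q\le f$ on $\K$.
As $M_N\le\beta$, every $v\in\Hs$ satisfies
\[
  f(x_N)\le Q(v)+\beta\norm{v-\bar y}^2\le Q(v)+9\beta\norm{v-y}^2 .
\]
So \eqref{eq:criterion} holds for $f$, with $x=x_N$ and with $18\beta$ in
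place of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h_j=2^{-j}\min\{H_0,G^2/(2\alpha)\}$. The algorithm runs one phase for
each $j\ge0$ with $h_j>\eps$, so there are $O(\log(H_0/\eps))$ phases. Each
phase applies Proposition~\ref{prop:outer} to $f$ with $\mu=0$ and
$M=\alpha/9$. The first phase starts at $x_0$, and each later phase starts at
the point $x_N$ of the previous one. Steps are computed by
Lemma~\ref{lem:onetangent} if $\kappa\ge\Gamma$, and by
Lemma~\ref{lem:onegradient} otherwise. In both cases
$N=O(\sqrt{\min\{\kappa,\Gamma\}})$.

\paragraph{Convergence.}
Fix any $\tilde x\in\K$ with $f(\tilde x)\le f^\star+\eps/4$. Here $x^\star$
would do, but Section~\ref{sec:membership} uses the extra freedom. Let
$D_j=\sqrt{2h_j/\alpha}\le2^{-j/2}G/\alpha$. Suppose that phase $j$ starts at
$y_0$ with $f(y_0)-f^\star\le h_j$. Strong convexity gives
$\norm{\tilde x-x^\star}\le D_j/2$ and $\norm{y_0-\tilde x}\le3D_j/2$. By
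\eqref{eq:potential},
\[
  f(x_N)-f^\star\le\frac\eps4+\frac\alpha{18}\cdot\frac94D_j^2
  =\frac{\eps+h_j}4\le h_{j+1}.
\]
By induction, the output has error at most $\eps$.

\paragraph{Cost of the outer walks.}
In phase $j$ they use $O(N+(h_j/\alpha)^{1/3})$ queries. Since
$h_j/\alpha\le2^{-j}\Gamma^2$, the sum over all phases is
$O(\Gamma^{2/3}+\sqrt\Gamma\log(H_0/\eps))$.

\paragraph{Cost of the steps when $\kappa\ge\Gamma$.}
In each phase they use $O(\sqrt\Gamma)$ tangent queries and
$O(\sqrt\Gamma\cdot\sqrt{\kappa/\Gamma})=O(\sqrt\kappa)$ gradients.

\paragraph{Cost of the steps when $\kappa<\Gamma$.}
Each phase uses $O(\sqrt\kappa)$ gradients. The first term in
Lemma~\ref{lem:onegradient} contributes
$O(\sqrt\kappa\cdot\sqrt{\Gamma/\kappa})=O(\sqrt\Gamma)$ queries per phase.
To bound the second term, consider phase $j$ and $1\le t<N$. Taking $u=y_0$
in \eqref{eq:potential} gives $f(x_t)\le f(y_0)$, so
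$\norm{x_t-\tilde x}\le3D_j/2$. Taking $u=\tilde x$ and using $M_t>\alpha/9$
gives
\[
  \norm{z_t-\tilde x}^2\le\frac94D_j^2+\frac{\eps}{2M_t}\le\frac92D_j^2 .
\]
By \eqref{eq:local}, every step of the phase starts from a point $y$ with
$\norm{y-\tilde x}\le3D_j$. Lemma~\ref{lem:capsule} gives
$\norm{\bar y-\tilde x}\le9D_j$, so $f(\bar y)-f^\star\le10GD_j$ and
\[
  \frac{\Delta_y}\beta\le
  \left(\frac\Gamma\kappa\right)^2\min\{1,\,10\kappa\,2^{-j/2}\}.
\]
Over the whole run, the second term therefore contributes at most a constant
times
\[
  \sqrt\kappa\left(\frac\Gamma\kappa\right)^{2/3}
  \sum_{j\ge0}\min\{1,\,10\kappa\,2^{-j/2}\}^{1/3}
  =O\!\left(\Gamma^{2/3}\,\frac{\log(2\kappa)}{\kappa^{1/6}}\right)
  =O(\Gamma^{2/3}).
\]
Finally, each routine keeps $O(1)$ vectors and performs $O(1)$ vector
operations per oracle call, and the nesting depth is bounded.
\end{proof}

\section{Implementation from membership queries}\label{sec:membership}

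Now suppose that $\K$ is given by an exact membership oracle. As
in~\cite{hazan}, let $d\ge2$, and assume that radii $0<r\le\rho\le R$ with
$\B(0,r)\subseteq\K\subseteq\B(0,R)$ are known.

Bisection and finite differences give only approximate tangents. We avoid
tracking their errors through the accelerated loops by answering the shots
for a slightly shrunken copy of $\K$ that grows after each query. The
algorithm tolerates this because each halfspace is needed only for points
that were fixed before it was found.

\begin{proposition}[Growing bodies]\label{prop:growing}
Let $\K_0\subseteq\K_1\subseteq\dots\subseteq\K$ be convex sets. Suppose that
$\K_0$ contains $x_0$ and a point $\tilde x$ with
$f(\tilde x)\le f^\star+\eps/4$. Suppose also that the $i$-th shot, whenever
it starts in $\K_{i-1}$, is answered by a point $q$ on the ray and a unit
vector $n$ such that
\begin{equation}\label{eq:growing}
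  \K_{i-1}\subseteq\{v:\ip n{v-q}\le0\},
  \qquad
  \B(q-\rho n,\rho)\subseteq\K_i .
\end{equation}
Then all conclusions of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{corollary}[Membership complexity]\label{cor:membership}
In this setting, under the hypotheses of Theorem~\ref{thm:main}, a
deterministic algorithm finds $x\in\K$ with $f(x)-f^\star\le\eps$. It uses
$O(\sqrt\kappa\log(H_0/\eps))$ gradients, all at feasible points, and
\[
  O\!\left(d\left(\Gamma^{2/3}+\sqrt\Gamma\,\log\frac{H_0}\eps\right)
  \log\left(d+\frac Rr+\Gamma+\frac{GR}\eps\right)\right)
\]
membership queries.
\end{corollary}

Both statements are proved in Appendix~\ref{app:membership}.

\section{Matching lower bounds}\label{sec:lower}

\begin{theorem}[Optimality]\label{thm:lower}
Fix $\kappa\ge1$, $\Gamma\ge600$ and a ratio $H_0/\eps\ge32$, and let $d$ be
sufficiently large in terms of these three numbers. Consider a randomized
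algorithm that uses tangent queries and gradients at feasible points. Suppose
that on every instance of Theorem~\ref{thm:main} with these three values it
returns, with probability at least $1/2$, a point of $\K$ with error at most
$\eps$. Then in the worst case:
\begin{enumerate}
\item[(a)] it makes $\Omega(\Gamma^{2/3}+\sqrt\Gamma\log(H_0/\eps))$ tangent
queries, even if $f$ is a known quadratic with Hessian $I$;
\item[(b)] if $\kappa\ge33$, it computes $\Omega(\sqrt\kappa\log(H_0/\eps))$
gradients, even if $\K$ is a known ball.
\end{enumerate}
\end{theorem}

Fix a unit vector $a_0$. The hard instances start at $x_0=0$ and are indexed
by vectors $a_1,\dots,a_N$ such that $a_0,\dots,a_N$ are orthonormal. Write
$v_i=\ip{a_i}v$. For a tolerance $\eta>0$, define the open sets
\[
  W_j=\{v:|v_i|<\eta\text{ for }j\le i\le N\},\qquad 1\le j\le N .
\]
Call such a family $(\K,f)$ a \emph{chain} if for each $j$ there are a smooth
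convex body $\K^{(j)}$ and a function $f^{(j)}$, depending only on
$a_0,\dots,a_j$, with
\[
  \K^{(j)}\cap W_j=\K\cap W_j,\qquad f^{(j)}=f\text{ on }W_j .
\]
We also require that all these bodies lie in one ball $\B(0,\bar R)$. In each
of our chains, one of $\K$ and $f$ does not depend on $a_1,\dots,a_N$. Only
queries to the other one are counted.

\begin{lemma}[One direction per query]\label{lem:hiding}
Let $T<N$ and $d\ge N+8N^2\bar R^2/\eta^2$. For every randomized algorithm
that makes at most $T$ counted queries, the chain contains an instance on
which the output is infeasible or lies in $W_{T+1}$ with probability at least
$3/4$.
\end{lemma}

\begin{proof}
Fix the random seed and draw $a_1,\dots,a_N$ uniformly. Consider a simulated
run in which the $j$-th counted query is answered for $(\K^{(j)},f^{(j)})$.
Illegal queries receive a fixed answer. Pad the run to $T$ queries, and treat
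the output as query $T+1$.

Let $V_j$ be the span of the at most two points in query $j$. It depends only
on $a_0,\dots,a_{j-1}$. Given these vectors, each $a_i$ with $i\ge j$ is
uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence
$\mathbb E\norm{\proj_{V_j}a_i}^2\le2/(d-N)$. By Markov's inequality and a
union bound, with probability at least $3/4$ all these projections have norm
less than $\eta/\bar R$. In that event,
$V_j\cap\B(0,\bar R)\subseteq W_j$ for all $j\le T+1$.

The $j$-th queried segment then meets $\K$ and $\K^{(j)}$ in the same set.
Normals and gradients also agree, because $W_j$ is open. By induction the
real run equals the simulated run, and its output, if feasible, lies in
$W_{T+1}$. Averaging over the seed gives the required instance.
\end{proof}

\begin{proof}[Proof of the $\Omega(\Gamma^{2/3})$ bound]
Let $N=\lfloor((\Gamma-1)/120)^{2/3}\rfloor$, $R=60N^{3/2}$ and $\eta=1/2$.
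Define
\[
  C^{(j)}=\left\{v\in\B(0,R):\frac{v_0}{\sqrt N}-v_i\le4i
  \text{ for }1\le i\le j\right\},
  \qquad \K^{(j)}=C^{(j)}+\B(0,1).
\]
Take $\K=\K^{(N)}$ and $f(v)=\frac12\norm{v-Ra_0}^2$. These bodies are
$1$-smooth, and $\norm{\nabla f}\le2R+1\le\Gamma$ on $\K$. We may take
$\alpha=1$ and $H_0=R^2/2$.

To see that this is a chain, note that $\K\subseteq\K^{(j)}$. Conversely, let
$v\in\K^{(j)}\cap W_j$, and choose $c\in C^{(j)}$ with $\norm{v-c}\le1$. For
$i>j$,
\[
  \frac{c_0}{\sqrt N}-c_i\le4j+(c_j-c_i)\le4j+2\eta+\sqrt2<4i .
\]
So $c\in C^{(N)}$ and $v\in\K$.

The point $\frac R2(a_0+N^{-1/2}\sum_{i=1}^Na_i)$ is feasible and has value
$R^2/4$. On the other hand, every $v\in\K\cap W_N$ satisfies
$v_0/\sqrt N\le4N+\sqrt2+\eta\le6N$. Thus $v_0\le R/10$, $f(v)\ge0.4R^2$, and
the error of $v$ exceeds $H_0/4>\eps$. By Lemma~\ref{lem:hiding}, at least
$N$ tangent queries are needed.
\end{proof}

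The two logarithmic bounds are proved in Appendix~\ref{app:lower}. Part~(a)
follows by taking the larger of the two tangent bounds.

\section{Conclusion}

On a smooth convex body, tangents can replace projections with only a
constant-factor increase in the number of gradients. In high dimension, the
number of tangents needed is
$\Theta(\Gamma^{2/3}+\sqrt\Gamma\log(H_0/\eps))$.

We do not prove that the extra factor $\widetilde O(d)$ for membership
queries is necessary. The algorithm also needs the parameters
$\alpha,\beta,G,\rho$. It remains open whether both optimal counts can be
kept when these are unknown.

\begin{thebibliography}{99}\small
\bibitem{movingballs} A.~Auslender, R.~Shefi, M.~Teboulle. A moving balls
approximation method for a class of smooth constrained minimization problems.
\emph{SIAM J. Optim.}, 2010.
\bibitem{carmon} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee,
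A.~Sidford, K.~Tian. Acceleration with a ball optimization oracle.
\emph{NeurIPS}, 2020.
\bibitem{garberhazan} D.~Garber, E.~Hazan. A linearly convergent variant of
the conditional gradient algorithm under strong convexity, with applications
to online and stochastic optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem{garberkretzu} D.~Garber, B.~Kretzu. New projection-free algorithms
for online convex optimization with adaptive regret guarantees. \emph{COLT},
2022.
\bibitem{guler} O.~G\"uler. New proximal point algorithms for convex
minimization. \emph{SIAM J. Optim.}, 1992.
\bibitem{hazan} E.~Hazan. A linearly convergent projection-free algorithm for
smooth convex sets. arXiv preprint, August 2026.
\bibitem{kovalev} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov,
G.~Scutari. Optimal gradient sliding and its application to optimal
distributed optimization under similarity. \emph{NeurIPS}, 2022.
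\bibitem{lanouyang} G.~Lan, Y.~Ouyang. Accelerated gradient sliding for
structured convex optimization. \emph{Comput. Optim. Appl.}, 2022.
\bibitem{lsv} Y.~T. Lee, A.~Sidford, S.~Vempala. Efficient convex
optimization with membership oracles. \emph{COLT}, 2018.
\bibitem{levykrause} K.~Levy, A.~Krause. Projection free online learning over
smooth sets. \emph{AISTATS}, 2019.
\bibitem{liugrimmer} N.~Liu, B.~Grimmer. Gauges and accelerated optimization
over smooth and/or strongly convex sets. arXiv:2303.05037.
\bibitem{mhammedi} Z.~Mhammedi. Efficient projection-free online convex
optimization with membership oracle. \emph{COLT}, 2022.
\bibitem{monteirosvaiter} R.~Monteiro, B.~Svaiter. An accelerated hybrid
proximal extragradient method for convex optimization and its implications to
second-order methods. \emph{SIAM J. Optim.}, 2013.
\bibitem{nemirovski} A.~Nemirovski. On parallel complexity of nonsmooth
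convex optimization. \emph{J. Complexity}, 1994.
\bibitem{nesterov04} Y.~Nesterov. \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\bibitem{nesterov05} Y.~Nesterov. Smooth minimization of non-smooth
functions. \emph{Math. Program.}, 103:127--152, 2005.
\bibitem{pokutta} S.~Pokutta. Smoothness of the feasible set does not
accelerate linear-oracle methods. arXiv:2611.39621.
\bibitem{woodworthsrebro} B.~Woodworth, N.~Srebro. Tight complexity bounds
for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{zhanglan} Z.~Zhang, G.~Lan. Solving convex smooth function
constrained optimization is almost as easy as unconstrained optimization.
arXiv:2210.05807.
\end{thebibliography}

\appendix

\section{The accelerated reduction}\label{app:outer}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Let $(x_1,z_1)$ be a step from $y_0$, and set $M_1=L$. While $M_t>M$, let
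$\theta_t$ be the positive root of
\[
  (L+\mu)\theta_t^2=(1-\theta_t)M_t+\mu ,
\]
and put
\[
  M_{t+1}=(1-\theta_t)M_t,\qquad
  w_t=\frac{(M_t+\mu)z_t+\mu\theta_tx_t}{M_t+\mu+\mu\theta_t}.
\]
Let $y_t$ be the output of the walk for $(x_t,w_t,\theta_t)$, and let $k_t$
be its number $k$. Take a step $(x_{t+1},p_t)$ from $y_t$, and set
\[
  z_{t+1}=x_t+(p_t-x_t)/\theta_t .
\]
Let $N$ be the first index with $M_N\le M$.

\paragraph{The schedule.}
Since $M_t\le L$ and $\mu\le L/2$, we have
$\frac9{16}(L+\mu)>\frac14M_t+\mu$. So $\theta_t<3/4$, as the walk requires.
Also $\theta_t^2=(M_{t+1}+\mu)/(L+\mu)\ge M_{t+1}/L$. Therefore
\[
  \frac1{\sqrt{M_{t+1}}}-\frac1{\sqrt{M_t}}
  =\frac{1-\sqrt{1-\theta_t}}{\sqrt{M_{t+1}}}\ge\frac1{2\sqrt L},
  \qquad\text{and so}\qquad M_t\le\frac{4L}{(t+1)^2}.
\]
As $M_{N-1}>M$, this gives $N\le2\sqrt{L/M}$. For $t<N$ we have $\mu<M_t$, so
$\theta_t^2\le2M_t/L$ and $t\theta_t\le3$.

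\paragraph{The potential.}
Fix $u\in\K$, and let $E_t$ be the left side of \eqref{eq:potential}. Write
$\theta=\theta_t$ and $u'=(1-\theta)x_t+\theta u\in\K$. Then
$p_t-u'=\theta(z_{t+1}-u)$. Applying \eqref{eq:step} at $u'$ and then
\eqref{eq:walk} gives
\[
  F(x_{t+1})+\frac{M_{t+1}+\mu}2\norm{z_{t+1}-u}^2
  \le F(u')+\frac{L\theta^2}2\norm{w_t-u}^2-\frac L2k_t^3 .
\]
The equation for $\theta$ can be written as
$L\theta^2=(1-\theta)(M_t+\mu+\mu\theta)$. Convexity of the squared norm and
strong convexity of $F$ give
\begin{align*}
  L\theta^2\norm{w_t-u}^2
  &\le(1-\theta)(M_t+\mu)\norm{z_t-u}^2+\mu\theta(1-\theta)\norm{x_t-u}^2,\\
  F(u')&\le(1-\theta)F(x_t)+\theta F(u)
  -\frac{\mu\theta(1-\theta)}2\norm{x_t-u}^2 .
\end{align*}
Combining the three inequalities,
\begin{equation}\label{eq:recursion}
  E_{t+1}\le(1-\theta_t)E_t-\frac L2k_t^3 .
\end{equation}
The first step gives $E_1\le\frac{M_1}2\norm{y_0-u}^2$, so
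\eqref{eq:potential} follows by induction. By \eqref{eq:walk},
\[
  \norm{y_t-u}\le\norm{y_t-u'}+\norm{u'-u}
  \le\theta\norm{w_t-u}+(1-\theta)\norm{x_t-u}.
\]
This proves \eqref{eq:local}, because $w_t\in[x_t,z_t]$.

\paragraph{The cost of the walks.}
Take $u=y_0$, so that $-\Delta\le E_t\le0$ for all $t$. By
\eqref{eq:recursion}, $\frac L2k_t^3\le E_t-E_{t+1}+\theta_t\Delta$. Multiply
by $t$ and sum:
\[
  \frac L2\sum_{t<N}tk_t^3
  \le\sum_{t<N}E_t-(N-1)E_N+3N\Delta\le4N\Delta .
\]
By H\"older's inequality,
\[
  \sum_{t<N}k_t
  \le\Big(\sum_{t<N}tk_t^3\Big)^{1/3}\Big(\sum_{t<N}t^{-1/2}\Big)^{2/3}
  \le\Big(\frac{32N^2\Delta}L\Big)^{1/3}
  \le\Big(\frac{128\Delta}M\Big)^{1/3}.
\]
The walks use at most $9N+36\sum_{t<N}k_t$ queries, which is the claimed
bound.
\end{proof}

\section{Membership-oracle details}\label{app:membership}

\begin{proof}[Proof of Proposition~\ref{prop:growing}]
By induction and convexity, after $i$ shots the set $\K_i$ contains the unit
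ball around every computed center, and hence every computed capsule. It
therefore contains all points $x_t$ and $\bar y$ computed so far, and all
points where a gradient has been evaluated. The next shot starts in $\K_i$.
If it starts at a center $c$, its halfspace contains $\B(c,1)$. Thus
\eqref{eq:angle} and $[c,q]\subseteq S\cap\Hs$ remain true.
Lemma~\ref{lem:capsule} and the anchoring claims of Lemmas~\ref{lem:anchor}
and~\ref{lem:walk} use only these two facts. The initialization also works,
since $x_0$ lies on the second ray and in its halfspace, and so in $[c,q]$.

For a routine that starts after $i$ shots, restrict its guarantee from all
$u\in\K$ to all $u\in\K_i$. Do the same with the condition $Q\le F$ in
\eqref{eq:criterion}. Every halfspace found by the routine contains $\K_i$,
and this replaces the inclusion $\K\subseteq\Hs$ in its proof.

It remains to check that the guarantee of each subroutine is applied only at
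points of its own restricted set. These points are:
\begin{itemize}
\item $u^{(i)}\in[x,u]$, for the re-anchorings in Lemma~\ref{lem:walk};
\item $u$ and $u'\in[x_t,u]$, for the walks and steps in
Proposition~\ref{prop:outer}, where $u=y_0$ is used for the query count;
\item $u$ and $\bar y$, for the inner scheme in Lemma~\ref{lem:onegradient};
\item $y_0$ and $\tilde x$, for each phase in Theorem~\ref{thm:main}.
\end{itemize}
Each is a convex combination of the caller's comparison point, points of
$\K_0$, and feasible points computed before the subroutine starts. So each
lies in the required set. Finally, $f^\star$ and $\min_\K F$ remain lower
bounds on every $\K_i$, and $x^\star$ is never required to lie in a
halfspace.
\end{proof}

We use the following result, which rests on the gauge-smoothness theorem
of~\cite{liugrimmer}.

\begin{lemma}[{Hazan~\cite[Lemma~B.1]{hazan}}]\label{lem:hazan}
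In the setting of Section~\ref{sec:membership}, let $x\in\K$ and $y\notin\K$
satisfy $\norm{y-x}\le2R$. Let $q^\circ$ be the last feasible point of
$[x,y]$, with normal $n^\circ$. For $0<\delta\le r$, a deterministic
algorithm with $O(d\log(d+R/r+R/\delta))$ membership queries finds
$q\in[x,q^\circ]$ and a unit vector $n$ such that
$\norm{q-q^\circ}\le\delta$ and $\norm{n-n^\circ}\le\delta/(2R+\rho)$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:membership}]
Set
\[
  \zeta=\min\Big\{\frac12,\frac\eps{4GR}\Big\},\qquad
  s_k=1-\frac\zeta{k+1},\qquad \K_i=s_{2i}\K .
\]
Run the algorithm from $s_0x_0$, with gap bound $2H_0$ and with radius
$\rho'=\rho/2$ in place of $\rho$. Scaling a feasible point by $s_0$ changes
$f$ by at most $\eps/4$. So the gap bound is valid, and we may take
$\tilde x=s_0x^\star$.

For the $i$-th shot, let $s=s_{2i-1}$ and $\delta=r\zeta/(2(2i+1)^2)$. The
body $s\K$ is $\rho'$-smooth. Since $\B(0,r)\subseteq\K$,
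\[
  \K_{i-1}+\B(0,2\delta)\subseteq s\K,\qquad
  s\K+\B(0,2\delta)\subseteq\K_i .
\]
The shot starts at some $c\in\K_{i-1}$, so $c/s$ is interior to $\K$ and
$c/s+2Re\notin\K$. Apply Lemma~\ref{lem:hazan} to these two points, and scale
the returned point by $s$. This gives a pair $(q,n)$ that approximates the
exact answer $(q^\circ,n^\circ)$ for $s\K$, with the errors stated in the
lemma.

The point $q-\rho'n$ is within $2\delta$ of $q^\circ-\rho'n^\circ$. Hence
$\B(q-\rho'n,\rho')\subseteq\K_i$. Every $v\in s\K$ satisfies
\[
  \ip n{v-q}\le\ip{n^\circ}{v-q^\circ}+2R\norm{n-n^\circ}+\delta\le2\delta .
\]
For $u\in\K_{i-1}$, the choice $v=u+2\delta n$ gives $\ip n{u-q}\le0$. This
verifies \eqref{eq:growing} with radius $\rho'$, so
Proposition~\ref{prop:growing} applies.

Since $h_0\le G^2/\alpha\le\Gamma GR$, the number of shots is polynomial in
$\Gamma$ and $1+GR/\eps$. Hence $R/\delta$ is polynomial in these two numbers
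and $R/r$. Each shot therefore costs $O(d\log(d+R/r+\Gamma+GR/\eps))$
membership queries.
\end{proof}

\section{The logarithmic lower bounds}\label{app:lower}

We complete the proof of Theorem~\ref{thm:lower}, in the notation of
Section~\ref{sec:lower}. Both bounds use the same function.

\paragraph{A flattened chain.}
Let $0<\sigma\le1/2$. Let $T$ be the largest integer with
$T<\frac1{4\sigma}\ln\frac{H_0}{16\eps}$, which depends only on $\sigma$ and
the prescribed ratio. Put $N=T+\lceil1/\sigma\rceil$, $s=\sigma^2/2$, and
\[
  \xi_i=s(1-\sigma)^{i-1},\qquad
  \xi=\sum_{i=1}^N\xi_ia_i,\qquad
  b_i=\sum_{l=i+1}^N\xi_l\le\frac{s(1-\sigma)^i}\sigma .
\]
For $1\le i<N$, let $\phi_i$ be the convex function that vanishes on
$(-\infty,\sigma\xi_i/2]$, has derivative $b_i$ on $[\sigma\xi_i,\infty)$,
and whose derivative interpolates linearly in between. Then $\phi_i'$ is
$2/\sigma^2$-Lipschitz. Define
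\[
  g^{(j)}(v)=-b_0v_1+\sum_{i=1}^{j-1}\phi_i(v_i-v_{i+1}),\qquad g=g^{(N)} .
\]
Each $g^{(j)}$ is convex and $\Lambda$-smooth, where $\Lambda=8/\sigma^2$. It
vanishes at $0$, and its gradient has norm at most $2\sum_{i\ge0}b_i\le1$.
With $\eta=\sigma\xi_N/4$, we have $g=g^{(j)}$ on $W_j$.

Since $\xi_i-\xi_{i+1}=\sigma\xi_i$ and $b_i-b_{i-1}=-\xi_i$, we have
$\nabla g(\xi)=-\xi$. Convexity and $\phi_i\ge0$ then give
$-s^2/\sigma\le g(\xi)\le0$. Set $H_0=2s^2/\sigma$, and let $\eps$ be
determined by the prescribed ratio. Every $v\in W_{T+1}$ satisfies
\begin{equation}\label{eq:tail}
  \frac12\sum_{i=T+1}^N(v_i-\xi_i)^2
  \ge\frac{49}{128}\,s^2(1-\sigma)^{2T}\,\frac{1-\exp(-2)}{2\sigma}
  \ge\frac{H_0}{16}\exp(-4\sigma T)>\eps .
\end{equation}
In both instances below, $f$ is $1$-strongly convex, $f(0)-f^\star\le H_0$,
and $x^\star_i=\xi_i$ for $1\le i\le N$. So \eqref{eq:tail} bounds from below
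the error of every feasible point of $W_{T+1}$. By Lemma~\ref{lem:hiding}, at
least $T+1=\Omega(\sqrt\Lambda\log(H_0/\eps))$ queries are needed.

\paragraph{Gradients.}
Choose $\sigma$ so that $\Lambda=\kappa-1\ge32$. Let $\K=\B(0,1)$ and
$f(v)=\frac12\norm v^2+g(v)$, and define $f^{(j)}$ in the same way from
$g^{(j)}$. This is a chain. It has $\alpha=\rho=1$, $\beta=\kappa$ and
$\norm{\nabla f}\le2\le\Gamma$ on $\K$. The minimizer is $\xi\in\K$, and
$f(0)-f^\star\le-g(\xi)\le H_0$. This proves part~(b).

\paragraph{Tangents.}
Choose $\sigma$ so that $\Lambda=\Gamma/14-7\ge32$, and let
\[
  \psi(v)=\frac{g(v)}\Lambda-v_0+\frac12\dist(v,\B(0,1))^2,
  \qquad \K=\{v:\psi(v)\le0\}.
\]
Define $\K^{(j)}$ in the same way from $g^{(j)}$. The function $\psi$ is
convex and $2$-smooth, with $\psi(0)=0$ and $\psi(a_0)=-1$. For
$\norm v\ge6$ we have $\psi(v)\ge\frac12(\norm v-1)^2-2\norm v>0$, so
$\K\subseteq\B(0,6)$. At a boundary point $q$, convexity gives
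$\norm{\nabla\psi(q)}\ge1/\norm{q-a_0}\ge1/7$, and smoothness gives
\[
  \psi(v)\le\norm{v-q+\tfrac12\nabla\psi(q)}^2-\tfrac14\norm{\nabla\psi(q)}^2 .
\]
Hence $\K$ is $\frac1{14}$-smooth. The same arguments apply to $\K^{(j)}$.

Let $t^\star=g(\xi)/\Lambda\le0$ and
$f(v)=\frac12\norm{v+(\Lambda-t^\star)a_0}^2$. This objective does not depend
on $a_1,\dots,a_N$, so we have a chain. On $\K$ we have
$\norm{\nabla f}\le\Lambda+7=\Gamma/14$, as required for $\rho=1/14$. The
point $x^\star=t^\star a_0+\xi$ has norm less than $1$ and satisfies
\[
  \psi(x^\star)=0,\qquad
  \nabla f(x^\star)=\Lambda a_0+\xi=-\Lambda\nabla\psi(x^\star).
\]
It is therefore the minimizer. Finally,
\[
  f(0)-f^\star\le\tfrac12(\Lambda-t^\star)^2-\tfrac12\Lambda^2
  \le2\Lambda|t^\star|\le H_0 .
\]
This gives the bound $\Omega(\sqrt\Gamma\log(H_0/\eps))$ and completes the
proof of part~(a). \qed

\end{document}
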